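# Approximation thresholds for two-level hub trees with a connected hub level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-level hub tree, hubs are opened at a cost and every edge between two hubs is discounted by a factor $\lambda$. Fukunaga, Ravi, Rudenko and Tang gave approximation algorithms for this model and asked what happens when the hub level must be connected. We give lower bounds for that problem and show that they are tight.

For non-metric costs and every fixed $\lambda\in(0,1)$, no constant guarantee beats the one obtained by opening no hubs, unless P = NP. The approximation threshold is $1/\lambda$ for spanning trees. For Steiner trees it is $1/\lambda$ times the threshold of the ordinary Steiner tree problem.

For metric spanning trees we allow randomized algorithms and assume NP ≠ RP. The threshold is then $1/\lambda-(\frac12+o(1))(1-\lambda)^2$ as $\lambda\to1$, and it is exactly $1.2784\ldots$ for $0<\lambda\le1/33$. The last result also holds for the original problem, whose hub level need not be connected.

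*Keywords:* Hardness of approximation, Hierarchical network design, Spanning tree, Steiner tree

## 1. Introduction

A carrier that runs cheap high-volume routes between its hubs usually wants them to form one backbone, so that its large vehicles can reach every hub. The two-level model of Fukunaga, Ravi, Rudenko and Tang [1] allows the backbone to break into pieces, and they leave the connected version for future work. We determine how much of their approximability survives this requirement.

**Definition 1** *(Hub Steiner tree (HStT) [1]).* The input is a graph $G=(V,E)$ with terminals $R\subseteq V$, edge costs $c\ge0$, hub costs $f\ge0$ and a discount $\lambda\in[0,1]$. A solution is a tree $T$ containing $R$, together with a set $H$ of its vertices, the hubs. The edges of $T$ with both ends in $H$ form the *hub level* $T_H$, and the others form the *lower level*. We minimize $f(H)+\lambda c(T_H)+c(T\setminus T_H)$.

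The case $R=V$ is the *hub spanning tree* (HST) problem. An instance is *metric* if $G$ is complete and $c$ obeys the triangle inequality.

**Definition 2** *(Connected hub trees).* A solution is *connected* if $H$ is empty or the graph $(H,T_H)$ is connected. The problems CHStT and CHST ask for a cheapest connected solution of an HStT or HST instance, respectively.

Throughout, $\lambda$ is a fixed rational number. The *threshold* of a problem is the infimum of the constant ratios achievable in polynomial time. For metric problems we allow randomized algorithms and measure their expected cost.

The best previous bounds that we know are those of [1], for the unrestricted problems. They are ratio $2\ln|R|$ in general, ratio $2\ln4+\epsilon\approx2.77$ in the metric case, and logarithmic hardness for non-metric HST with $\lambda=0$. For HST with $0<\lambda<1$, only NP-hardness is shown there. Related problems include upgrading the nodes of a spanning tree [2] and the maximum covering tree problem [3], whose hardness construction is our starting point. Our results are as follows.

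1. For $0<\lambda<1$, non-metric CHST is NP-hard to approximate within any constant below $1/\lambda$ (Section 2). A minimum spanning tree without hubs attains $1/\lambda$. For $\lambda=0$, the Satisfiability Hypothesis excludes every polylogarithmic ratio.
2. For $0<\lambda<1$, non-metric CHStT has threshold $\sigma/\lambda$ unless P = NP, where $\sigma$ is the threshold of the ordinary Steiner tree problem (Section 3). The proof does not need the value of $\sigma$.
3. Unless NP = RP, metric CHST has threshold $1/\lambda-(\frac12+o(1))(1-\lambda)^2$ as $\lambda\to1$ (Sections 2 and 4).
4. Let $\tau=1.2784\ldots$ solve $\tau=1+e^{-\tau}$. Unless NP = RP, metric HST and metric CHST both have threshold $\tau$ for $0<\lambda\le1/33$ (Sections 2 and 4). In this range, the gap between NP-hardness and $2.77$ left in [1] for spanning trees is closed.

We use one observation without further mention. Suppose that $(H,Y)$ is a connected graph and that $Y\cup Z$ connects $R\cup H$. Extending a spanning tree of $(H,Y)$ by edges of $Z$ gives a connected solution of cost at most $f(H)+\lambda c(Y)+c(Z)$.

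## 2. Hardness of connected hub spanning tree problem

We start from Feige's theorem on maximum coverage [4], in the form proved by Ezra, Feldman and Schlesinger [5, Proposition 3.2].

**Theorem 2.1** *([4,5]). For every $\delta>0$, given a set system on $n$ elements and an integer $k$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ sets cover all elements.*
- *No: for every $x\ge0$, any $xk$ sets leave at least $(e^{-x}-\delta)n$ elements uncovered.*

In [5], $x$ is bounded by an arbitrary constant. This suffices, since the condition is vacuous for $x\ge\ln(1/\delta)$. We may assume that every element lies in some set.

**Reduction 1.** A *gadget* $\Gamma$ is a connected graph with edge and hub costs, a root, and $n$ further distinguished vertices called *ports*. The root and the ports have hub cost zero.

Let $\Gamma_0$ be a single vertex, which is both root and port. To obtain $\Gamma_{i+1}$, identify each port of $\Gamma$ with the root of its own copy of $\Gamma_i$, and divide all costs in these copies by $n$. The ports of $\Gamma_{i+1}$ are the ports of the copies. Finally, $\Gamma^{(h)}$ consists of $h$ copies of $\Gamma_h$ with a common root, with all costs divided by $h$. For constant $h$, its size is polynomial.

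### Non-metric CHST

Kortsarz and Nutov [3] composed coverage instances recursively to prove hardness for maximum covering tree. The next lemma is a constant-depth form of that idea. We prove the exact statement that we need.

**Lemma 2.2.** *Fix a rational $\epsilon\in(0,\frac12]$. From a Boolean formula $\varphi$ one can construct in polynomial time a connected graph with zero edge costs, hub costs $f$, and a set $P$ of at least $1/\epsilon$ ports, such that the following hold.*

1. *If $\varphi$ is satisfiable, some connected vertex set $H\supseteq P$ has $f(H)\le\epsilon$.*
2. *Otherwise, every connected vertex set $H$ satisfies $|H\cap P|/|P|\le\epsilon+\epsilon f(H)$.*

**Proof.** Put $C=\epsilon^{-2}$, $\delta=e^{-C}/2$ and $h=\lceil1/(\epsilon\delta)\rceil$, and apply Theorem 2.1. The gadget $\Gamma$ has a root, a vertex of hub cost $\epsilon/(hk)$ for each set, and a port for each element. Each set is adjacent to the root and to its elements. We output $\Gamma^{(h)}$.

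In the yes case, use a cover of size $k$ in every copy of $\Gamma$. Each of the $h$ levels costs $\epsilon/h$.

In the no case, let $H$ be a connected set in $\Gamma_i$ that contains the root and a fraction $p$ of the ports. We claim that
$$p-\epsilon f(H)\le s_i:=\max\{\epsilon,\,1-i/h\}.$$
This holds for $i=0$. In $\Gamma_{i+1}$, suppose that $H$ contains $xk$ sets and a fraction $p'$ of the elements of the top gadget. These elements are covered by these sets, and $H$ meets a copy of $\Gamma_i$ only if it contains the root of that copy. By induction,
$$p-\epsilon f(H)\le p's_i-\epsilon^2x/h.$$
If $x\ge C$, this is at most $s_i-1/h$. If $x<C$, then $p'\le1-\delta$, and it is at most $s_i-\delta\epsilon\le s_i-1/h$. Since $s_i-1/h\le s_{i+1}$, the claim follows.

As $s_h=\epsilon$, averaging over the $h$ copies of $\Gamma_h$ proves statement 2 when $H$ contains the root. Otherwise $H$ lies in one copy and contains at most a fraction $1/h\le\epsilon$ of the ports. □

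**Theorem 2.3.** *For any $\lambda\in(0,1)$ and any constant $\alpha<1/\lambda$, it is NP-hard to approximate non-metric CHST within $\alpha$.*

**Proof.** In the graph of Lemma 2.2, attach to each port a new leaf of hub cost zero, by an edge of cost $1/|P|$. If $\varphi$ is satisfiable, all these edges can be discounted, for a total cost of at most $\lambda+\epsilon$.

Otherwise, consider any connected solution. Its hubs outside the new leaves form a connected or empty set, and a new edge is discounted only if its port is a hub. The cost is therefore at least $f(H)+1-\epsilon-\epsilon f(H)\ge1-\epsilon$. Take $\epsilon$ small. □

For $\lambda=0$ we use the *node-weighted group Steiner tree* problem. It asks for a cheapest connected vertex set that contains a root and meets each of the given groups. The Satisfiability Hypothesis says that CNF formulas of length $N$ cannot be decided in deterministic time $2^{O(N^{1-\delta})}$ for any $\delta>0$. Under it, Belgi and Nutov [6, Theorem 2] exclude a deterministic polynomial-time ratio $2^{(\log|V|)^{1-\epsilon}}$ for every $\epsilon\in(0,1)$, even with disjoint groups.

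**Corollary 2.4.** *Under the Satisfiability Hypothesis, the same exclusion holds for non-metric CHST with $\lambda=0$.*

**Proof.** Take a group Steiner instance on a connected graph, and treat its root as one more group. Keep the node costs as hub costs and give all edges cost zero. Let $K$ exceed the claimed ratio times the total node cost. For each group $g$, add a vertex $v_g$ of hub cost $K$. For each $u\in g$, add a vertex $(u,g)$ of hub cost zero, joined to $u$ at cost $K$ and to $v_g$ at cost zero.

A group Steiner solution gives a CHST of equal cost, by also opening one suitable vertex $(u,g)$ per group. Conversely, a CHST of cost below $K$ must discount an edge of cost $K$ for every group, so its hubs meet every group. No $v_g$ is a hub, so the hubs in the original graph are connected. The number of vertices grows polynomially, which is absorbed by changing $\epsilon$. □

### Metric CHST

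We first treat strong discounts. The calculation is the one Guha and Khuller [7] introduced for facility location.

**Theorem 2.5.** *For any $\lambda\in(0,\frac12]$, it is NP-hard to approximate metric HST or metric CHST within any constant below $\tau$.*

**Proof.** Take an instance of Theorem 2.1 with $m$ sets. Duplicate all elements equally often, so that their number $n$ satisfies $m\le\delta\lambda n$. Join each set to a root and to its elements by unit edges, and take the metric completion. Each set has hub cost $\lambda an/k$, where $a\in[\tau-1,\tau-1+\delta]$ is rational. All other hub costs are zero.

In the yes case, open the root, a cover and all elements. This gives a connected solution of cost at most $\lambda an+\lambda n+m\le\lambda n(\tau+2\delta)$.

In the no case, take any solution, connected or not, and hang its tree from the root. Suppose that it opens $xk$ sets. The parent edge of every element costs at least $\lambda$. For an element in no open set, this edge either leads to a non-hub or has length at least 2, so it costs at least $2\lambda$. The total is at least
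$$\lambda n\big((\tau-1)x+1+e^{-x}-\delta\big)\ge\lambda n(\tau^2-\delta),$$
since the minimum is at $x=\tau$. Take $\delta$ small. □

For weak discounts we need a different construction, in which a no-instance forces many extra hub-level edges. We use the following consequence of the PCP theorem and parallel repetition; see [4,8].

A *label cover* instance is a biregular bipartite graph with sides $U,U'$ and a surjection $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. Values $a\in\Sigma$ at $u\in U$ and $b\in\Sigma'$ at $w\in U'$ satisfy $e=uw$ if $\pi_e(a)=b$. For every $\gamma>0$, it is NP-hard to tell whether all edges or at most a fraction $\gamma$ can be satisfied. This holds with degrees and alphabets that depend only on $\gamma$.

**Lemma 2.6.** *For every integer $m\ge2$ there is a constant $D$ for which the following problem is NP-hard. We are given $q$ disjoint blocks of $m$ labels each, and at most $Dq$ nonempty sets of labels, called clauses. We must distinguish two cases.*

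- *Yes: some choice of one label per block hits every clause.*
- *No: every set that hits all clauses has at least $(m-1)q$ labels.*

**Proof.** Choose an integer $\ell$ with $(1-1/m)^\ell\le1/(2m)$, and take a label cover instance with $\gamma<1/(2m\ell^2)$. As in the long code [9], create a block $\{(u,g,j):j\in[m]\}$ for each $u\in U$ and each function $g:\Sigma\to[m]$. For a set $X$ of labels, let
$$A_X(u)=\{a\in\Sigma:(u,g,g(a))\in X\text{ for all }g\}.$$
For every two edges $e=uw$ and $e'=u'w$, possibly equal, we require
$$\pi_e(A_X(u))\cap\pi_{e'}(A_X(u'))\ne\emptyset.$$
This requirement involves constantly many labels, is monotone in $X$, and holds when all of them are present. It is therefore equivalent to hitting constantly many nonempty clauses, namely the complements of the violating subsets of these labels. Since the degrees are bounded, there are $O(q)$ clauses.

If the values $(a_u)$ belong to an assignment satisfying all edges, then the labels $(u,g,g(a_u))$ meet all requirements.

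Conversely, let $X$ hit all clauses and omit more than a fraction $1/m$ of the labels. Taking $e=e'$ shows that every $A_X(u)$ is nonempty. Call $u$ *small* if $|A_X(u)|\le\ell$. A label $(u,g,j)$ can be omitted only if $j\notin g(A_X(u))$. So if $u$ is not small, at most a fraction $1/(2m)$ of its labels is omitted. Hence at least a fraction $1/(2m)$ of $U$ is small.

Give each small $u$ a random value from $A_X(u)$. For each $w$ with a small neighbor, fix an edge $e'=u'w$ with $u'$ small, and give $w$ the value $\pi_{e'}(a')$ for an independent random $a'\in A_X(u')$. Every edge at a small vertex is satisfied with probability at least $1/\ell^2$. Thus more than a fraction $\gamma$ of the edges can be satisfied. □

**Reduction 2.** Take an instance of Lemma 2.6 with $m\ge4$. Suppose that $\eta=1-\lambda$ satisfies $\eta\le1/(2m)$ and $\lfloor(m-3)/\eta\rfloor\ge D$. Repeat clauses until there are exactly $n=q\lfloor(m-3)/\eta\rfloor$ of them.

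The gadget $\Gamma$ has a root, a vertex for each label and a port for each clause, all of hub cost zero. Unit edges join each label to the root and to the clauses containing it. Each block also has a center, joined to each of its labels by a path of $m$ edges of length $1/(2m)$. The centers and the inner vertices of these paths are *blocked*, meaning that their hub cost is prohibitive.

The paths have total length $L=qm/2$. A minimum spanning tree of $\Gamma$ consists of these paths and $B=q+n$ unit edges. Write $M=B+L$.

**Lemma 2.7.** *In the no case, consider a connected solution on the metric completion of $\Gamma$ whose hubs include the root, exactly $p$ ports and no blocked vertex. Its cost is at least $M-(n-p)$.*

**Proof.** Let $j$ labels be hubs, and let $u$ of the $p$ hub ports have no hub among their labels. Adding one label for each clause that is not hit gives a hitting set, so
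$$j+u+(n-p)\ge(m-1)q.$$

Hang the tree from the root and add up the parent edges. The blocked vertices number at least $qm(m-1)$, so they contribute at least $(m-1)q/2$. Each non-hub port contributes at least 1.

The parent of a non-root hub is a hub, because the solution is connected. Hubs are at distance at least 1 from each other, and each of the $u$ ports above is at distance at least 2 from all other hubs. The cost is therefore at least
$$\frac{(m-1)q}2+(n-p)+\lambda(j+p+u)\ge(m-1)q\Big(\frac12+\lambda\Big)+\lambda p.$$
Subtracting this from $M$ leaves
$$\tfrac32q-\lambda(m-1)q+\eta n+\lambda(n-p).$$
Since $\eta n\le(m-3)q$, the first three terms sum to at most $q\big(\eta(m-1)-\frac12\big)\le0$. □

**Theorem 2.8.** *For every $\kappa>\frac12$ there is $\lambda_0<1$ such that, for any $\lambda\in(\lambda_0,1)$, it is NP-hard to approximate metric CHST within $1/\lambda-\kappa(1-\lambda)^2$.*

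**Proof.** Choose $m\ge4$ with $m/(2(m-3))<\kappa$. Choose $\lambda_0$ so that, for $\lambda>\lambda_0$, Reduction 2 applies and $m/(2(m-3)\lambda^2)<\kappa$. Our instance is the metric completion of $\Gamma^{(h)}$ for a large constant $h$. Its minimum spanning tree costs $hM$. We choose the prohibitive hub costs so that they exceed $hM$ after scaling.

In the yes case, open the root, the chosen labels and all ports in every copy of $\Gamma$. This gives a connected solution of cost $h(\lambda B+L)$.

In the no case, take an optimal connected solution. It has no blocked hub. Subdivide each of its edges at the gadget roots that separate the two ends, and open these roots as hubs if the edge is hub-level. This costs nothing, so we may assume that every edge lies within one copy of $\Gamma$. The solution then restricts to a connected solution in each copy.

We claim that such a solution on $\Gamma_i$, with a hub at the root, costs at least $iM-n$. This is clear for $i=0$. In $\Gamma_{i+1}$, let $p$ ports of the top gadget be hubs. By Lemma 2.7, the top gadget saves at most $n-p$ relative to its minimum spanning tree. By induction and scaling, each copy of $\Gamma_i$ below a hub port saves at most 1. The remaining copies contain no hubs and save nothing. The total saving is at most $n$, as claimed.

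So if the root of $\Gamma^{(h)}$ is a hub, the cost is at least $hM-n\ge(h-1)M$. If it is not, then at least $h-1$ copies of $\Gamma_h$ contain no hubs, and the same bound holds. As $h$ grows, the gap tends to
$$\frac{B+L}{\lambda B+L}\ \ge\ \frac1\lambda-\frac{\eta L}{\lambda^2B}\ \ge\ \frac1\lambda-\frac{m\,\eta^2}{2(m-3)\lambda^2}\ >\ \frac1\lambda-\kappa\eta^2,$$
where we used $B\ge q(m-3)/\eta$. □

## 3. Non-metric connected hub Steiner tree

A $\gamma$-approximation for the edge-weighted Steiner tree (EWST) problem gives a $\gamma/\lambda$-approximation for CHStT, by opening no hubs. In this section we prove the converse.

We place copies of a Steiner tree instance behind the ports of Lemma 2.2. An algorithm for CHStT must then either reveal whether $\varphi$ is satisfiable or return a good Steiner tree, and both outcomes are useful. Running a fallible satisfiability test inside a search procedure, and profiting from its errors, is in the spirit of Gutfreund, Shaltiel and Ta-Shma [10].

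**Reduction 3.** Given an EWST instance $I$ and a formula $\varphi$, take the graph of Lemma 2.2 and make all its vertices terminals. We call this graph the *base*. Identify each port with one terminal of its own copy of $I$. The copies keep their terminals, have zero hub costs, and have their edge costs divided by $|P|$.

**Theorem 3.1.** *Let $\lambda\in(0,1)$, $\alpha\ge1$ and $\epsilon'>0$ be constants. If non-metric CHStT has a deterministic $\alpha$-approximation algorithm, then EWST has a deterministic $\max\{1,\lambda\alpha+\epsilon'\}$-approximation algorithm.*

**Proof.** Let $I$ have optimum $\mathrm{opt}>0$. Compute a 2-approximate tree $S_0$ and scale the costs so that $c(S_0)=2$. Then $\mathrm{opt}\ge1$. Choose $\epsilon\le\frac12$ with $\alpha(\lambda+\epsilon)/(1-\epsilon)\le\lambda\alpha+\epsilon'$.

For a formula $\varphi$, run the CHStT algorithm on Reduction 3. Let its solution $(T,H)$ have cost $A$. The tree $T$ restricts to a Steiner tree in every copy of $I$. Let $S_\varphi$ be the cheapest of these trees and $S_0$, and let $s\le2$ be its cost in $I$.

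Suppose that $\varphi$ is unsatisfiable. If $H$ meets the base, it does so in a connected set, which contains the port of every copy that has a hub. If $H$ misses the base, it lies in one copy. In both cases, at most a fraction $\epsilon+\epsilon f(H)$ of the copies contain a hub. Since $\epsilon s\le1$,
$$A\ge f(H)+\big(1-\epsilon-\epsilon f(H)\big)s\ge(1-\epsilon)s.$$
If $\varphi$ is satisfiable, an optimal tree can be discounted in every copy, so
$$A\le\alpha(\lambda\,\mathrm{opt}+\epsilon)\le\alpha(\lambda+\epsilon)\,\mathrm{opt}.$$

Consider the test that declares $\varphi$ satisfiable exactly when $A<(1-\epsilon)s$. It can err only on a satisfiable formula, and when it does,
$$c(S_\varphi)\le A/(1-\epsilon)\le(\lambda\alpha+\epsilon')\,\mathrm{opt}.$$

An optimal tree for $I$ can be computed in polynomial time with a satisfiability oracle. Run that procedure within its time bound, answering every query by our test. Return the cheapest feasible tree among its output and all the trees $S_\varphi$ encountered. If every answer was right, the result is optimal. If some answer was wrong, the result costs at most $(\lambda\alpha+\epsilon')\,\mathrm{opt}$. □

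Let $\sigma$ be the threshold of EWST. Unless P = NP, we have $\sigma\ge96/95>1$ [11]. Theorem 3.1 then forces $\lambda\alpha\ge\sigma$, which gives the following result.

**Corollary 3.2.** *Unless P = NP, non-metric CHStT has threshold exactly $\sigma/\lambda$ for every $\lambda\in(0,1)$.*

## 4. Metric hub spanning tree

We now show that Theorem 2.8 is tight, and that Theorem 2.5 is tight for small $\lambda$. Both algorithms return connected solutions and are compared with the optimum of the unrestricted HST problem. Their guarantees thus hold for both problems.

Fix an optimal HST with hub cost $F^*$, hub-level length $B^*$ and lower-level length $L^*$. If it has no hubs, a minimum spanning tree is optimal. Otherwise we guess one of its hubs $r$.

We use variables $y_v\in[0,1]$ for the vertices, with $y_r=1$. Each arc (ordered pair) $vu$ has a hub-level variable $x_{vu}\ge0$ and a lower-level variable $z_{vu}\ge0$. Let $\mathrm{in}(U)$ be the set of arcs entering $U$. The constraints are
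$$x(\mathrm{in}(u))\le y_u\qquad(u\in V),\tag{1}$$
$$\sum_{v\notin U}\min\Big\{y_v,\sum_{u\in U}x_{vu}\Big\}+z(\mathrm{in}(U))\ge1\qquad(\emptyset\ne U\subseteq V\setminus\{r\}).\tag{2}$$
Put $F=f\cdot y$, $B=c\cdot x$ and $L=c\cdot z$. Directing the optimal tree away from $r$ gives a feasible point with values $F^*,B^*,L^*$.

Constraints (2) can be separated by minimum cut computations. Add a vertex $v'$ for each $v$, and give the arcs $vv'$, $v'u$ and $vu$ capacities $y_v$, $x_{vu}$ and $z_{vu}$. Hence we can optimize over this polyhedron in polynomial time.

Let $a,b\ge0$ be arc costs and let $X\subseteq V$. Form an undirected multigraph in which each arc $vu$ gives an *ordinary* edge of cost $b_{vu}$ and, if $v\in X$, also a *special* edge of cost $a_{vu}$. Let $\nu(X)$ be the cost of its minimum spanning tree. The next lemma resembles the sampling analysis of Byrka et al. [12] for Steiner trees.

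**Lemma 4.1.** *The function $\nu$ is nonincreasing and supermodular. Let $(x,y,z)$ be feasible and $t\ge0$. If $X$ contains each $v$ independently with probability $p_v=\min\{1,ty_v\}$, then*
$$\mathbb E\,\nu(X)\le(1-e^{-t})\,a\cdot x+e^{-t}\,b\cdot x+b\cdot z.$$

**Proof.** Let $k_\theta(X)+1$ be the number of components formed by the edges of cost at most $\theta$. Then $\nu(X)=\int_0^\infty k_\theta(X)\,d\theta$. The first statement follows because graphic rank is monotone and submodular.

Fix $X$ and $\theta$, and sum (2) over the components that avoid $r$. The number of components, other than its own, that $v$ reaches by an arc with $a_{vu}\le\theta$ is $k_\theta(X)-k_\theta(X+v)$. Every arc between two components has $b>\theta$. Therefore
$$k_\theta(X)\le\sum_vy_v\big(k_\theta(X)-k_\theta(X+v)\big)+x(\{a>\theta\})+z(\{b>\theta\}).$$
Integration gives
$$\nu(X)\le\sum_vy_v\big(\nu(X)-\nu(X+v)\big)+a\cdot x+b\cdot z.\tag{3}$$
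Applied with $a=b$, this also shows that $\nu(\emptyset)\le b\cdot x+b\cdot z$.

Let $X_s$ contain each $v$ independently with probability $1-e^{-sy_v}$, and put $g(s)=\mathbb E\,\nu(X_s)$. At $X=X_s$, the sum in (3) has expectation $-g'(s)$. So $g'\le a\cdot x+b\cdot z-g$, and $g(t)$ satisfies the claimed bound. Since $p_v\ge1-e^{-ty_v}$, monotonicity completes the proof. □

We also use short-cutting, as in [1]. Suppose that the edges of $Y$ have both ends in $H$ and that $Y\cup Z$ connects $H$. Replacing each component of $Z$ by a path through its vertices in $H$ shows that a minimum spanning tree on $H$ has length
$$\mathrm{mst}(H)\le c(Y)+2c(Z).\tag{4}$$

**Theorem 4.2.** *For $\lambda=1-\eta\in(0,1)$, metric CHST has a randomized approximation algorithm with ratio $\alpha=(1-\frac12\eta^2+\frac32\eta^3)/\lambda$.*

**Proof.** Choose a rational $t$ with $0\le t-2\ln(1/\eta)\le\frac15$, and minimize
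$$\Phi=(t+1)F+(\lambda+3\eta^2)B+(1+2\lambda)L$$
subject to (1) and (2). Set $a_{vu}=\lambda c_{vu}+f_u$ and $b=(1+2\lambda)c$, and sample $X$ as in Lemma 4.1.

Let $Y$ and $Z$ be the special and ordinary edges of a tree attaining $\nu(X)$. Open $X$ and all ends of edges in $Y$. Connect these hubs by a minimum spanning tree, and use $Z$ at the lower level. By (4), the cost is at most $f(X)+\nu(X)$. By (1), $a\cdot x\le\lambda B+F$. Lemma 4.1 therefore bounds the expected cost by $\Phi$.

Return the cheaper of this solution and a minimum spanning tree without hubs, which costs at most $B^*+L^*$. Averaging the two bounds with weights $\eta/2$ and $1-\eta/2$ gives expected cost at most
$$\tfrac12\eta(t+1)F^*+\big(1-\tfrac12\eta^2+\tfrac32\eta^3\big)B^*+(1+\lambda\eta)L^*.$$
The first coefficient is at most $1/e+3/5<1$. The second is $\alpha\lambda$. The third is at most $1+\eta=(1-\eta^2)/\lambda\le\alpha$. □

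For small $\lambda$, we cannot afford to open the ends of the special edges. We reroute these edges to nearby hubs instead. Such hubs are guaranteed by scaling and clustering, as in facility location [13], together with randomized pipage rounding [14] in the following form.

**Lemma 4.3** *([14]). Let $p\in[0,1]^V$ and let $\mathcal L$ be a laminar family. One can sample in polynomial time a set $X$ with marginals $p$ such that $\lfloor p(S)\rfloor\le|X\cap S|\le\lceil p(S)\rceil$ for all $S\in\mathcal L$. Moreover, every supermodular function has expectation at most its expectation under independent sampling.*

**Proof.** Take a minimal set of $\mathcal L\cup\{V\}$ with at least two fractional coordinates. Shift mass randomly between two of them, preserving their expectations, until one is integral. Repeat, and round a last fractional coordinate on its own. The sum over $S\in\mathcal L$ does not change while $S$ has two fractional coordinates, which gives the bounds on $|X\cap S|$. The multilinear extension of a supermodular function is concave along every shift, which gives the last statement. □

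**Theorem 4.4.** *For $0<\lambda\le1/33$ and any $\epsilon>0$, metric HST and metric CHST have a randomized $(\tau+\epsilon)$-approximation algorithm.*

**Proof.** Choose a rational $t$ with $\tau\le t\le\min\{\tau+\epsilon,1.28\}$. Then $1+e^{-t}\le t$. Minimize $F+\lambda B+L$ subject to (1) and (2), and put $p_v=\min\{1,ty_v\}$.

*Light sets.* Let $\mathcal S$ be the laminar family of all components that occur during Kruskal's algorithm for $c$. For $S\in\mathcal S\setminus\{V\}$, let $w_S$ be the length of the interval of values $\theta\ge0$ for which $S$ is a component of the edges of cost at most $\theta$. Two standard facts follow:

- Connecting every vertex to a nonempty set $X$ costs exactly $\sum_{S\cap X=\emptyset}w_S$.
- The sets entered by an arc $vu$ have total weight at most $c_{vu}$.

Call $S\in\mathcal S$ *light* if $p(S)<1$, and *heavy* otherwise. A light set avoids $r$ and has $p(S)=ty(S)$. By (1) and (2), it satisfies $z(\mathrm{in}(S))\ge1-y(S)$. Define
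$$W=\sum_{S\text{ light}}w_S,\qquad L'=\sum_{S\text{ light}}w_S\big(1-y(S)\big).$$
Then $L'\le W$, and the second fact gives $L'\le L$.

*Clusters.* Let $J$ consist of the Kruskal edges that merge two components of which at least one is light. Each such edge reduces the number of light components, and no merge increases it. So the number of edges of $J$ costing more than $\theta$ is at most the number of light components at $\theta$. Integrating gives $c(J)\le W$.

Call a minimal heavy set a *core*. A core is a singleton or the union of two light sets, so its $p$-value is below 2. Every core and every light set induces a subtree of $J$. By induction over the merges, each component of $J$ contains exactly one core. The cores and the maximal light sets outside them partition $V$ into *atoms*.

In each component of $J$, double the edges and take an Euler tour that starts in the core. List the atoms in order of first visit. Cut the list into consecutive *clusters*, closing a cluster as soon as its $p$-value reaches 1, and add any remainder to the last cluster. Every cluster $K$ satisfies $1\le p(K)<3$.

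The diameter of $K$ is at most the length of the tour between the first visits to its first and last atoms, plus the lengths of the subtrees of its atoms. These tour segments are disjoint for different clusters, and so are these subtrees. Hence $\sum_K\mathrm{diam}(K)\le3c(J)\le3W$.

Let $d_u=0$ if $p_u=1$, and otherwise let $d_u$ be the diameter of the cluster of $u$. Then
$$\sum_uy_ud_u\le9W/t.\tag{5}$$

*Rounding.* Sample the hub set $X$ by Lemma 4.3, applied to the laminar family of light sets, cores and clusters. Join the hubs by a minimum spanning tree, and connect all other vertices to $X$ as cheaply as possible. The expected hub cost is at most $tF$.

Every heavy set contains a core and is therefore hit by $X$. A light set $S$ contains at most one hub, so it is missed with probability $1-ty(S)$. The expected lower-level cost is thus
$$\sum_{S\text{ light}}w_S\big(1-ty(S)\big)=tL'-(t-1)W.$$

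For the hub level, set $a_{vu}=c_{vu}+d_u$ and $b=2c$, and take a tree attaining $\nu(X)$. Replace each special edge $vu$ by $vu'$, where $u'$ is a hub in the cluster of $u$ and $u'=u$ if $p_u=1$. The new edge has length at most $a_{vu}$. Since $J$ joins $u$ to $u'$, the new edges, the ordinary edges and $J$ together connect $V$. By (4), $\mathrm{mst}(X)\le\nu(X)+2W$.

By (1) and (5), $a\cdot x\le B+9W/t$. Lemmas 4.1 and 4.3 now give
$$\mathbb E\,\mathrm{mst}(X)\le(1+e^{-t})B+2L+\Big(2+\frac{9(1-e^{-t})}t\Big)W\le tB+2L+7.1\,W.$$

Finally, $L'\le\min\{L,W\}$ and $2\lambda\le t$ imply $2\lambda L+tL'\le tL+2\lambda W$. The total expected cost is therefore at most
$$t(F+\lambda B+L)+\big(9.1\lambda-(t-1)\big)W.$$
The last term is nonpositive, because $9.1/33<0.276<t-1$. □

The hardness proofs of Section 2 are gap reductions, so a randomized algorithm that beats them would imply NP = RP. Theorems 2.5, 2.8, 4.2 and 4.4 thus give the following.

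**Corollary 4.5.** *Assume NP ≠ RP. For $0<\lambda\le1/33$, metric HST and metric CHST have threshold exactly $\tau$. As $\lambda\to1$, metric CHST has threshold $1/\lambda-(\frac12+o(1))(1-\lambda)^2$.*

## 5. Conclusion

Once the hub level must be connected, hubs do not improve the approximation threshold for non-metric costs with $0<\lambda<1$. For metric spanning trees with $\lambda$ near 1, they improve it only in the second order.

The metric spanning tree threshold jumps at $\lambda=0$. There the problem is solved exactly by comparing two minimum spanning trees: one of $G$, and one of $G$ with an extra vertex joined to each $v$ at cost $f_v$.

We have not optimized the constant $1/33$. It remains open whether metric HST has threshold $\tau$ for all $\lambda\in(0,\frac12]$. We have also not determined the threshold of metric CHST for intermediate discounts, or those of the metric Steiner versions.
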